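\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\WW}{\mathcal W}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\UU}{\mathbb U}
\newcommand{\Ad}{\mathcal A}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\newcommand{\B}{{\bar B}}
\newcommand{\tB}{{\tilde B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\delt}{\partial_t}
\newcommand{\delx}{\partial_x}
\newcommand{\delv}{\partial_v}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Optimal magnetic control of a Vlasov-Poisson plasma: uniqueness and quadratic growth for generic targets and field bounds}
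\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study P.~Knopf's problem of steering a three dimensional Vlasov-Poisson plasma towards a target at time $T$ by an external magnetic field $B$, with the penalty $\frac\lambda2\|D_xB\|_{L^2}^2$. The optimal field was known to be unique for small $T/\lambda$, among fields in the interior of the admissible set. We treat all $T,\lambda>0$, all nonnegative initial data in $C^2_c$, and fields on the boundary. The target varies in a sufficiently large finite dimensional family, and the one or two constants in the norm bound on the field vary as well. Outside countably many Lipschitz hypersurfaces in these parameters, the globally optimal field is unique. For almost all parameters the cost grows quadratically, in the norm of the penalty, at every locally optimal field. No second order condition is assumed. Weaker conclusions are proved when the constants in the bound, or their ratio, are prescribed.
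\end{abstract}

\section{Introduction}

A collisionless plasma in an external magnetic field $B=B(t,x)$ is modelled by
\begin{equation}\label{VP}
\begin{cases}
\delt f+v\cdot\delx f-\delx\psi_f\cdot\delv f+(v\times B)\cdot\delv f=0,\qquad f|_{t=0}=\mathring f,\\[1mm]
\psi_f(t,x)=\iint |x-x'|^{-1}f(t,x',v')\dd v'\dd x'.
\end{cases}
\end{equation}
The unknown $f(t,x,v)\ge0$ is the density of particles with position $x\in\RR^3$ and velocity $v\in\RR^3$, and $\psi_f$ is their electrostatic potential. For $B=0$, global classical solutions were constructed by K.~Pfaffelmoser \cite{pfaff} and by P.-L.~Lions and B.~Perthame \cite{lp}.

P.~Knopf \cite{knopf} used $B$ as a control. Let $\WW=L^2(0,T;W^{2,\beta})$ with $\beta>3$, and let $\HH=L^2(0,T;H^1)$. He constructed a solution $f_B$ for each field in
\[
\mathbb B_K=\{B:\|B\|_\WW+\|B\|_\HH\le K\}
\]
and proved that the functional
\begin{equation}\label{J}
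J(B)=\frac12\|f_B(T)-f_d\|_{L^2}^2+\frac\lambda2\|D_xB\|_{L^2(]0,T[\times\RR^3)}^2
\end{equation}
has a minimizer on this set. He derived an optimality system and showed that the interior of $\mathbb B_K$ contains at most one locally optimal field if $T/\lambda$ is small \cite[Thm.~35, Cor.~36]{knopf}. This leaves out large values of $T/\lambda$ and all fields on the boundary.

He also gave a sufficient condition for growth of $J$ at a point $\B$, namely $J''(\B)[H,H]\ge\eps(\|H\|_\WW+\|H\|_\HH)^\alpha$ for all $H\in\mathbb B_K$ \cite[Thm.~34]{knopf}. This hypothesis cannot be met. If $H$ is supported away from the plasma, then $J''(\B)[H,H]=\lambda\|D_xH\|_{L^2}^2$, and this is arbitrarily small for rapidly oscillating $H\in\partial\mathbb B_K$.

For fields generated by finitely many coils, P.~Knopf and J.~Weber \cite{kw} obtained second order conditions and uniqueness, the latter again for short times. Optimality systems are used for particle computations in \cite{bksw,albi}. We know of no uniqueness theorem for \eqref{J} without a smallness assumption.

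In this paper $T,\lambda>0$ and $0\le\mathring f\in C_c^2(\RR^6)$ are arbitrary. We impose one of the bounds
\[
\sigma_1\|B\|_\WW\le1\qquad\text{or}\qquad\sigma_1\|B\|_\WW+\sigma_2\|B\|_\HH\le1,
\]
with positive weights $\sigma_i$. The first describes the admissible fields of \cite[Prop.~2.1]{kw}. The second gives $\mathbb B_K$ for $\sigma_1=\sigma_2=1/K$. The target is $f_d+\sum_{k\le N}y_ke_k$, subject to an arbitrary fixed $C^1$ bound. Here $(e_k)$ is any sequence of test functions with dense span in $L^2$, and $N$ is sufficiently large. We prove the following.
\begin{itemize}
\item For $(y,\sigma)$ outside countably many Lipschitz hypersurfaces, the whole admissible set contains exactly one globally optimal field (Theorem~\ref{UNIQ}).
\item For almost every $(y,\sigma)$, every locally optimal field $\B$ satisfies
\[
J(B)\ge J(\B)+c\,\|D_x(B-\B)\|_{L^2}^2,\qquad c>0,
\]
for admissible $B$ near $\B$ in this norm. For the globally optimal field the inequality holds for all admissible $B$, and this field is Lipschitz stable under changes of the target (Theorem~\ref{GROW}).
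\item On the balls $\mathbb B_K$ themselves, for generic $(y,K)$, a globally optimal field is determined by its $\WW$-norm. If one lies in the interior, there is no other, not even on the boundary (Theorem~\ref{BALL}).
\item Exceptional targets do exist (Proposition~\ref{EX}).
\end{itemize}
When the ratio $\sigma_1/\sigma_2$ is prescribed, we do not exclude several optimal fields on the boundary. The number $N$ is not explicit.

It is a classical idea to derive uniqueness from differentiability of a value function together with uniqueness for the optimality system; see P.~Cannarsa and C.~Sinestrari \cite{cs}. Related generic results are known for fluid control \cite{fursikov}, ordinary differential equations \cite{bmn} and mean field problems \cite{bc,dd}. That second order conditions hold for almost all perturbations of cost and constraints goes back, in finite dimensions, to J.~E.~Spingarn and R.~T.~Rockafellar \cite{sr}. For nonuniqueness in other tracking problems see \cite{ch,pighin}.

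Two difficulties arise here. A change of the target detects only the final state $f_B(T)$, which does not determine $B$. Moreover, the penalty controls a much weaker norm than the one in which \eqref{VP} is solved, so the constraint cannot be ignored, and it is nonlocal in time. Our main tool is a backward estimate in the norm of the penalty (Proposition~\ref{BACK}). It shows that an optimal field is determined by finitely many moments of its final state and by its Lagrange multipliers. The parameters $y$ detect the moments and the weights $\sigma$ detect the multipliers.

\section{Notation and preliminaries}

We write $z=(x,v)$ and $\|\cdot\|_p$ for the $L^p$-norm. The bracket $\ip\cdot\cdot$ is an $L^2$-product in $x$ or $z$, or a dual pairing. A subset of $\RR^d$ is \textbf{thin} if it is covered by countably many Lipschitz hypersurfaces (points, if $d=1$). Thin sets are meagre and have Hausdorff dimension at most $d-1$. A function $V$ is \textbf{locally semiconcave} if every point has a neighbourhood on which $V(q)-C|q|^2$ is concave for some $C$.

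We use the theorems of L.~Zaj\'{\i}\v{c}ek \cite{zajicek} and A.~D.~Alexandrov \cite[s.~6.4]{eg} in the following form.

\begin{lemma}\label{ZA}
Let $V$ be locally semiconcave on an open subset of $\RR^d$.
\begin{itemize}
\item[\textnormal{(a)}] $V$ is differentiable outside a thin set.
\item[\textnormal{(b)}] For almost every $q$ there is $L>0$ such that, for all $q'$ near $q$,
\[
V(q')\ge V(q)+\nabla V(q)\cdot(q'-q)-L|q'-q|^2.
\]
\end{itemize}
\end{lemma}

Fix a sequence $(e_k)\subset C_c^\infty(\RR^6)$ whose span is dense in $L^2(\RR^6)$, and set
\[
\pi_Nu=(\ip u{e_k})_{k\le N}\in\RR^N.
\]

\begin{lemma}\label{MOM}
Let $\Omega\subset\RR^6$ be a ball and $\theta>0$. There is $N$ such that every $u\in H^1(\RR^6)$ supported in $\Omega$ satisfies $\|u\|_2\le\theta\|u\|_{H^1}+N|\pi_Nu|$.
\end{lemma}

\begin{proof}
Otherwise there are such functions $u_N$ with $\|u_N\|_2=1$, $\|u_N\|_{H^1}\le1/\theta$ and $|\pi_Nu_N|\le1/N$. By Rellich's theorem a subsequence converges in $L^2$. Its limit has norm one and is orthogonal to every $e_k$, which is impossible.
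\end{proof}

Let $E[u]=-\delx\psi_u$. For $u$ supported in a ball $\Omega$, the Calder\'on-Zygmund inequality and Sobolev's inequality in $\RR^3$ give
\begin{equation}\label{CZ}
\|E[u]\|_{H^1(\Omega)}+\|E[u]\|_{L^6(\Omega)}\le C_\Omega\|u\|_2.
\end{equation}

\section{Admissible fields and the field-state operator}

Fix $T,\lambda,K,M>0$, $3<\beta<\infty$ and $0\le\mathring f\in C_c^2(\RR^6)$. The number $K$ will bound the fields and $M$ the targets. Unless we say otherwise, $C$ depends only on these data.

\subsection{The sets of admissible fields}

For $b\colon\RR^3\to\RR^3$ we put, with Euclidean norms under the integrals,
\[
|b|_1=\Big(\int|b|^\beta+|Db|^\beta+|D^2b|^\beta\dd x\Big)^{1/\beta},\qquad
|b|_2=\Big(\int|b|^2+|Db|^2\dd x\Big)^{1/2}.
\]
The norms of $\WW$ and $\HH$ are $\nu_i(B)=(\int_0^T|B(t)|_i^2\dd t)^{1/2}$ for $i=1,2$. Both are uniformly convex. Let $j_i$ be the derivative of $\frac12|\cdot|_i^2$. It is monotone, and $\ip{j_i(\bar b)}b\le|\bar b|_i|b|_i$, with equality for $b=\bar b$. The G\^ateaux derivative of $\frac12\nu_i^2$ at $B$ is $G\mapsto\int_0^T\ip{j_i(B)}G\dd t$. For the norm of the penalty we write
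\[
\en B_t=\|D_xB\|_{L^2(]t,T[\times\RR^3)},\qquad\en B=\en B_0.
\]

\begin{definition}
Let $m\in\{1,2\}$. If $m=1$, let $\VV=\{B\in\WW:\en B<\infty\}$ with norm $\nu_1+\en\cdot$. If $m=2$, let $\VV=\WW\cap\HH$ with norm $\nu_1+\nu_2$. Put $\nu=(\nu_i)_{i\le m}$. For $\sigma\in\,]0,\infty[^m$ the \textbf{set of admissible fields} is
\[
\UU_\sigma=\{B\in\VV:\sigma\cdot\nu(B)\le1\}.
\]
\end{definition}

In both cases $\VV$ is separable and reflexive, and $\UU_\sigma$ is closed and convex. For $m=1$ we have only discarded fields of infinite cost. We take $\sigma\in\Sigma:=\,]1/K,\infty[^m$, so that $\nu_1\le K$ on $\UU_\sigma$. Our estimates are proved on the larger set
\[
\Ad=\{B\in\VV:\nu_1(B)\le3K\}.
\]

The following is all that our theorems require from the existence theory. It is \cite[Thm.~13, Prop.~16, Rem.~4]{knopf}, and is stated for balls of $\WW$ in \cite[Props.~2.2, 2.3]{kw}.

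\begin{proposition}\label{STATE}
There are $R,C>0$ such that for every $B\in\Ad$ the system \eqref{VP} has a unique strong solution $f_B$. It is supported in $\{|z|<R\}$, conserves all $L^p$-norms, and satisfies
\[
\|f_B\|_{W^{1,2}(0,T;C_b)}+\|f_B\|_{C([0,T];C_b^1)}+\|f_B\|_{L^\infty(0,T;W^{2,\beta})}\le C.
\]
If $B_k,B\in\Ad$ and $B_k\rightharpoonup B$ in $\WW$, then $f_{B_k}(T)\rightharpoonup f_B(T)$ in $L^2$.
\end{proposition}

\subsection{Estimates in the norm of the penalty}

For $B\in\Ad$ let $A_B=v\cdot\delx+(E[f_B]+v\times B)\cdot\delv$. This vector field is divergence free. On bounded sets its Lipschitz constant is at most a multiple of $1+|B(t)|_1$. The speed of a particle changes at a bounded rate, because $E[f_B]$ is bounded and $v\times B\perp v$. Hence the flow $Z_B(s,t,z)$ preserves measure, and it is bounded and Lipschitz in $z$ on bounded sets, uniformly in $B$.

Fix a radial function $0\le\chi\in C_c^\infty(\RR^6)$ with $\chi=1$ on $\{|z|\le R\}$. Fix also a ball $\Omega$ that contains, for all $B\in\Ad$, all trajectories meeting $\operatorname{supp}\chi$. All solutions below are supported in $\Omega$. If $(\delt+A_B)w=r$, then integration along the flow gives
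\begin{equation}\label{TR}
\big|\|w(t)\|_2-\|w(s)\|_2\big|\le\int_s^t\|r(\tau)\|_2\dd\tau,\qquad s\le t.
\end{equation}

For $G\in\VV$ let $u=u_B[G]$ solve the linearized equation
\begin{equation}\label{LIN}
(\delt+A_B)u=-(E[u]+v\times G)\cdot\delv f_B,\qquad u(0)=0.
\end{equation}
Integrated along the flow, this is a linear Volterra equation in $L^2(\Omega)$. By \eqref{CZ} and Sobolev's inequality $\|G(t)\|_6\le C\|D_xG(t)\|_2$, it has a unique solution. The solution is linear in $G$, and $\|u(t)\|_2\le C\en G$.

Given $B,\B\in\Ad$, we always write
\[
H=B-\B,\qquad\delta f=f_B-f_\B,\qquad\Gamma=E[\delta f]+v\times H.
\]

\begin{lemma}\label{LIP}
For $B,\B\in\Ad$ and $t\in[0,T]$,
\begin{align}
\|\delta f(t)\|_{H^1}&\le C\int_0^T\|D_xH(s)\|_2\dd s\le C\en H,\label{F1}\\
\|\delta f(t)\|_2&\le C\|\delta f(T)\|_2+C\int_t^T\|D_xH(s)\|_2\dd s,\label{F2}\\
\|\delta f(t)-u_\B[H](t)\|_2&\le C\en H^{5/3}.\label{F3}
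\end{align}
\end{lemma}

\begin{proof}
Subtracting the two Vlasov equations gives
\begin{equation}\label{DF}
(\delt+A_\B)\delta f=-\Gamma\cdot\delv f_B,\qquad\delta f(0)=0.
\end{equation}
By \eqref{CZ} and Sobolev's inequality, at almost every time,
\begin{equation}\label{GA}
\|\Gamma\|_{H^1(\Omega)}+\|\Gamma\|_{L^6(\Omega)}\le C(\|\delta f\|_2+\|D_xH\|_2).
\end{equation}
We apply \eqref{TR} and Gronwall's lemma forwards and backwards in time. This proves the $L^2$ part of \eqref{F1}, and \eqref{F2}.

The Vlasov equation and Proposition~\ref{STATE} show that $\delt f_B\in L^2(0,T;W^{1,\beta})$, so we may differentiate \eqref{DF} in $z$. The $L^2$-norm of $(\delt+A_\B)\partial_{z_j}\delta f$ is at most
\[
C(1+|\B(t)|_1)\|\partial_z\delta f\|_2+C\|\Gamma\|_{H^1(\Omega)}+\|\Gamma\|_{L^6(\Omega)}\|D_z^2f_B\|_3.
\]
The last factor is bounded since $\beta>3$. Now \eqref{TR}, \eqref{GA} and Gronwall's lemma give \eqref{F1}.

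Finally, $r=\delta f-u_\B[H]$ satisfies $r(0)=0$ and
\[
(\delt+A_\B)r=-E[r]\cdot\delv f_\B-\Gamma\cdot\delv\delta f.
\]
By interpolation, $\|\delv\delta f\|_3\le\|\delv\delta f\|_2^{2/3}\|\delv\delta f\|_\infty^{1/3}\le C\en H^{2/3}$. With \eqref{GA} we obtain $\int_0^T\|\Gamma\cdot\delv\delta f\|_2\dd t\le C\en H^{5/3}$, and \eqref{F3} follows from \eqref{TR} and Gronwall's lemma.
\end{proof}

\section{The costate and a backward estimate}

In this section $f_d\in C_c^1(\RR^6)$ is any target with $\|f_d\|_{C_b^1}<M$. Since $\|f_B(T)\|_2=\|\mathring f\|_2$, the functional $J$ differs by a constant from
\[
I(B)=F(B)+\frac\lambda2\en B^2,\qquad F(B)=-\ip{f_B(T)}{f_d}.
\]
Note that $|F|\le M\|\mathring f\|_1$. As in \cite{knopf}, let
\[
\Phi_{f,g}(x)=-\int\frac{x-x'}{|x-x'|^3}\cdot\omega(x')\dd x',\qquad\omega=\int g\,\delv f\dd v.
\]
By Fubini's theorem, $\ip{E[u]\cdot\delv f}g=\ip u{\Phi_{f,g}}$. We use Knopf's costate equation with the final value adapted to $F$:
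\begin{equation}\label{CO}
(\delt+A_B)g=\chi\,\Phi_{f_B,g},\qquad g(T)=\chi f_d.
\end{equation}

\begin{lemma}\label{COST}
For $B\in\Ad$, the problem \eqref{CO} has a unique continuous solution $g_B$, and $\|g_B(t)\|_{W^{1,\infty}}\le C$. Put
\[
p_B=\int g_B\,(\delv f_B\times v)\dd v,\qquad
I'(B)[G]=\int_0^T\ip{p_B}G+\lambda\ip{D_xB}{D_xG}\dd t.
\]
For $B,\B\in\Ad$ and $\delta p=p_B-p_\B$ we have
\begin{gather}
\|\delta p(t)\|_2\le C\|\delta f(T)\|_2+C\int_t^T\|D_xH(s)\|_2\dd s,\label{DP}\\
|I(B)-I(\B)-I'(\B)[H]|\le C\en H^2.\label{T1}
\end{gather}
Moreover, there is a continuous quadratic form $Q_\B$ on $\VV$ with
\begin{equation}\label{T2}
|I(B)-I(\B)-I'(\B)[H]-Q_\B[H]|\le C\en H^{8/3}.
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: The costate.} Let $f,g$ be Lipschitz and supported in $\Omega$. Mollification and integration by parts in $v$ give the identity, also used in \cite{knopf},
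\[
\partial_{x_j}\omega=\int\partial_{x_j}g\,\delv f-\partial_{x_j}f\,\delv g\dd v.
\]
Hence $\|\Phi_{f_B,g}\|_{W^{l,\infty}}\le C\|g\|_{W^{l,\infty}}$ for $l=0,1$. Consider the Picard iteration for
\[
g(t,z)=(\chi f_d)(Z_B(T,t,z))-\int_t^T(\chi\Phi_{f_B,g})(s,Z_B(s,t,z))\dd s,
\]
starting from zero. The bound for $l=0$ gives uniform convergence and uniqueness. The bound for $l=1$ shows by induction that all iterates have $W^{1,\infty}$-norm at most $Ce^{C(T-t)}$.

\textit{Step 2: Proof of \eqref{DP}.} The difference $\delta g=g_B-g_\B$ vanishes at time $T$ and satisfies
\[
(\delt+A_\B)\delta g=-\Gamma\cdot\delv g_B+\chi(\Phi_{f_B,g_B}-\Phi_{f_\B,g_\B}).
\]
Integration by parts in $v$ gives, for the differences of $\omega$ and of $p$,
\[
\delta\omega=\int\delta g\,\delv f_B-\delta f\,\delv g_\B\dd v,\qquad
\delta p=\int(\delta g\,\delv f_B-\delta f\,\delv g_\B)\times v\dd v.
\]
Both have $L^2$-norm at most $C(\|\delta f\|_2+\|\delta g\|_2)$. By \eqref{TR}, \eqref{GA} and Gronwall's lemma,
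\[
\|\delta g(t)\|_2\le C\int_t^T\|\delta f(s)\|_2+\|D_xH(s)\|_2\dd s.
\]
Together with \eqref{F2} this proves \eqref{DP}.

\textit{Step 3: The expansions.} We use \eqref{DF}, \eqref{CO}, $\chi\,\delta f=\delta f$ and $\operatorname{div}_v\Gamma=0$ to compute
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\ip{\delta f}{g_\B}
&=-\ip{\Gamma\cdot\delv f_B}{g_\B}+\ip{E[\delta f]\cdot\delv f_\B}{g_\B}\\
&=-\ip{p_\B}H+\ip{\delta f}{\Gamma\cdot\delv g_\B}.
\end{align*}
Consequently
\[
I(B)-I(\B)-I'(\B)[H]=\frac\lambda2\en H^2-\int_0^T\ip{\delta f}{(E[\delta f]+v\times H)\cdot\delv g_\B}\dd t.
\]
Now \eqref{T1} follows from \eqref{F1} and \eqref{GA}. Define $Q_\B[H]$ as the right-hand side with $\delta f$ replaced by $u_\B[H]$. Then \eqref{T2} follows from \eqref{F3}.
\end{proof}

Apart from the final state, the right-hand side of \eqref{DP} involves $H$ only after time $t$. This allows us to argue backwards in time.

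\begin{proposition}\label{BACK}
There are $N_0$ and $C$, depending only on the fixed data and on $(e_k)$, with the following property. Let $B,\B\in\Ad$ and $\eps\ge0$ satisfy
\begin{equation}\label{HYP}
\frac\lambda2\en H_t^2\le-\int_t^T\ip{\delta p}H\dd s+\eps^2\qquad\text{for all }t\in[0,T].
\end{equation}
Then $\en H\le C(\eps+|\pi_N\delta f(T)|)$ for every $N\ge N_0$.
\end{proposition}

\begin{proof}
The function $\delta p(s)$ is supported in $\{|x|\le R\}$. By \eqref{DP} and the inequalities of Sobolev and Young,
\[
|\ip{\delta p(s)}{H(s)}|\le\frac\lambda4\|D_xH(s)\|_2^2+C\|\delta f(T)\|_2^2+C\en H_s^2.
\]
Thus \eqref{HYP} implies
\[
\en H_t^2\le C\eps^2+C\|\delta f(T)\|_2^2+C\int_t^T\en H_s^2\dd s.
\]
Gronwall's lemma gives $\en H\le C_1(\eps+\|\delta f(T)\|_2)$. By \eqref{F1}, $\|\delta f(T)\|_{H^1}\le C_2\en H$. Let $N_0$ be the number given by Lemma~\ref{MOM} for $\theta=1/(2C_1C_2)$. Then
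\[
\en H\le C_1\eps+\tfrac12\en H+C_1N_0|\pi_{N_0}\delta f(T)|,
\]
and the assertion follows.
\end{proof}

\section{The optimal control problem}

Fix any $N\ge N_0$ and any $f_d\in C_c^1(\RR^6)$. We write $\pi=\pi_N$ and
\[
f_d^y=f_d+\sum_{k=1}^Ny_ke_k,\qquad Y=\{y\in\RR^N:\|f_d^y\|_{C_b^1}<M\}.
\]
Let $J_y$ and $I_y$ be the functionals with target $f_d^y$. For $q=(y,\sigma)\in Y\times\Sigma$ we consider the problem
\begin{equation}\label{OP}
\text{Minimize }J_y(B)\quad\text{subject to}\quad B\in\UU_\sigma.
\end{equation}
Since $K$ and $M$ are arbitrary, any prescribed target in $C^1_c$ and any prescribed weights belong to such an open set of parameters.

A globally optimal solution exists. Indeed, $F$ is bounded, so minimizing sequences are bounded in $\VV$, and $F$ is weakly sequentially continuous by Proposition~\ref{STATE}. As in \cite{knopf}, a field is \textbf{locally optimal} if it minimizes $J_y$ on the intersection of $\UU_\sigma$ with one of its neighbourhoods in $\VV$.

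\subsection{Necessary conditions for local optimality}

\begin{lemma}\label{KKT}
Let $B$ be locally optimal for \eqref{OP}. There is $\mu\ge0$, with $\mu=0$ if $\sigma\cdot\nu(B)<1$, such that
\begin{equation}\label{EL}
I_y'(B)[G]+\sum_{i\le m}a_i\int_0^T\ip{j_i(B)}G\dd t=0\qquad\text{for all }G\in\VV.
\end{equation}
Here $a_i=\mu\sigma_i/\nu_i(B)$ if $\mu>0$, and $a_i=0$ if $\mu=0$.
\end{lemma}

\begin{proof}
If $\sigma\cdot\nu(B)<1$, then $I_y'(B)=0$. Otherwise let $\ell$ be the G\^ateaux derivative of $\sigma\cdot\nu$ at $B$. It is linear, and $\ell(B)=1$. If $\ell(G)<0$, then $B+rG\in\UU_\sigma$ for small $r>0$, and so $I_y'(B)[G]\ge0$. It follows that $I_y'(B)=-\mu\ell$ for some $\mu\ge0$. This is \eqref{EL}.
\end{proof}

The next result holds without any exceptional set.

\begin{proposition}\label{DET}
Let $q\in Y\times\Sigma$, and let $B$ and $\B$ be locally optimal for \eqref{OP} with the same multipliers $(a_i)$. If $\pi f_B(T)=\pi f_\B(T)$, then $B=\B$.
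\end{proposition}

\begin{proof}
Subtract the two equations \eqref{EL} and take $G=\mathbf 1_{]t,T[}H$. As the $j_i$ are monotone, we obtain $\lambda\en H_t^2\le-\int_t^T\ip{\delta p}H\dd s$. Proposition~\ref{BACK} with $\eps=0$ gives $\en H=0$, and hence $H=0$.
\end{proof}

\subsection{Uniqueness of the optimal solution on arbitrary time intervals}

To vary $\sigma$, we parametrize all admissible sets by $\UU:=\UU_{(1,\dots,1)}$. Let
\[
S_\sigma b=\frac{\sum_{i\le m}\nu_i(b)}{\sigma\cdot\nu(b)}\,b\quad(b\ne0),\qquad S_\sigma0=0.
\]
Then $S_\sigma$ is a homeomorphism of $\VV$ that maps $\UU$ onto $\UU_\sigma$, and $S_\sigma^{-1}B$ is jointly continuous in $(\sigma,B)$. For a nonempty set $\CC\subset\UU$ that is bounded in $\VV$, put
\[
V_\CC(y,\sigma)=\inf_{b\in\CC}I_y(S_\sigma b).
\]

\begin{lemma}\label{VAL}
The function $V_\CC$ is locally semiconcave on $Y\times\Sigma$. Suppose that $B\in S_\sigma\CC$ is locally optimal for $q=(y,\sigma)$, with multiplier $\mu$, and that $I_y(B)=V_\CC(q)$. Then
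\begin{equation}\label{SUP}
V_\CC(q')\le V_\CC(q)+\xi(B)\cdot(q'-q)+O(|q'-q|^2),\qquad\xi(B):=\big(-\pi f_B(T),\,\mu\nu(B)\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $q,q'$ lie in a compact convex subset of $Y\times\Sigma$. Let $0\ne b\in\CC$ and $B=S_\sigma b$. Then $S_{\sigma'}b=(1+r)B$, where
\[
r=-\frac{(\sigma'-\sigma)\cdot\nu(B)}{\sigma\cdot\nu(B)}+O(|\sigma'-\sigma|^2)
\]
uniformly in $b$. Every field $G\in\Ad$ satisfies $I_{y'}(G)=I_y(G)-(y'-y)\cdot\pi f_G(T)$. Hence \eqref{T1} and \eqref{F1} give
\[
I_{y'}(S_{\sigma'}b)=I_y(B)-\pi f_B(T)\cdot(y'-y)-\frac{I_y'(B)[B]}{\sigma\cdot\nu(B)}\,\nu(B)\cdot(\sigma'-\sigma)+O(|q'-q|^2),
\]
uniformly in $b\in\CC$. For $b=0$ the same holds without the term in $\sigma'-\sigma$. So there is a constant $C'$ such that all the functions $q\mapsto I_y(S_\sigma b)-C'|q|^2$ are concave on the compact set. Their infimum is finite and concave.

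If $B$ is locally optimal, then \eqref{EL} gives $I_y'(B)[B]=-\mu\,\sigma\cdot\nu(B)$. The expansion then yields \eqref{SUP}.
\end{proof}

Let $V(y,\sigma)=\min_{\UU_\sigma}I_y$. Comparison with $B=0$ shows that all globally optimal fields satisfy $\en B\le C$. Therefore $V$ coincides locally with some $V_\CC$, where $S_\sigma\CC$ contains all globally optimal fields. Thus Lemma~\ref{VAL} applies to $V$ and to each of these fields.

\begin{theorem}\label{UNIQ}
Let $T,\lambda,K,M>0$, $3<\beta<\infty$, $0\le\mathring f\in C_c^2(\RR^6)$, $f_d\in C_c^1(\RR^6)$ and $m\in\{1,2\}$ be arbitrary, and let $N\ge N_0$. For all $(y,\sigma)\in Y\times\Sigma$ outside a thin set, the problem \eqref{OP} has exactly one globally optimal solution.
\end{theorem}

\begin{proof}
By Lemma~\ref{ZA}(a) it suffices to consider a point $q$ at which $V$ is differentiable. By \eqref{SUP}, every globally optimal field $B$ satisfies $\xi(B)=\nabla V(q)$. So all these fields share the vectors $\pi f_B(T)$ and $\mu\nu(B)$.

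The second vector determines $\mu=\sigma\cdot(\mu\nu(B))$. If $\mu>0$, it also determines $\nu(B)$. In either case it determines $(a_i)$, and Proposition~\ref{DET} applies.
\end{proof}

\subsection{Quadratic growth and stability}

We first show that a lower bound of the kind in Lemma~\ref{ZA}(b) forces growth in all directions of the control space. The proof uses no second derivative of the constraint.

\begin{proposition}\label{QG}
Let $\B$ be locally optimal for $q=(y,\sigma)\in Y\times\Sigma$, with multiplier $\mu$. Suppose that for some $L>0$,
\begin{equation}\label{LOW}
I_{y'}(B)\ge I_y(\B)+\xi(\B)\cdot(q'-q)-L|q'-q|^2
\end{equation}
whenever $q'=(y',\sigma')$ is near $q$ and $B\in\UU_{\sigma'}$ is near $\B$ in $\VV$. If $\mu=0$, this is required only for $\sigma'=\sigma$. Then there are $c,\varrho>0$ such that
\begin{equation}\label{GR}
J_y(B)\ge J_y(\B)+c\,\en{B-\B}^2\qquad\text{for all }B\in\UU_\sigma\text{ with }\en{B-\B}<\varrho.
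\end{equation}
\end{proposition}

\begin{proof}
Write $I=I_y$. In this proof constants may also depend on $\B$, $q$, $L$ and $\pi$. Taking $\sigma'=\sigma$ and $y'-y=\pi\delta f(T)/(2L)$ in \eqref{LOW}, we find
\begin{equation}\label{GM}
I(B)-I(\B)\ge\frac1{4L}|\pi\delta f(T)|^2\qquad\text{for }B\in\UU_\sigma\text{ near }\B\text{ in }\VV.
\end{equation}

Assume that \eqref{GR} fails. Then there are $B_k\in\UU_\sigma$ with $0<\eta_k:=\en{B_k-\B}\to0$ and $I(B_k)-I(\B)\le\eta_k^2/k$. They are bounded in $\VV$, so $B_k\rightharpoonup\B$. Put $\eps_k^2=\eta_k^2/k+\eta_k^{8/3}$. We take $k$ large and omit the index, so that
\begin{equation}\label{NEAR}
I(B)-I(\B)\le\eps^2,\qquad\eps=o(\eta).
\end{equation}
We will verify \eqref{HYP} with an error $C\eps^2$.

\medskip
\textit{Step 1: A comparison field.} For $t\in[0,T]$ and $s\in\,]0,1[$ let
\[
\tB=B-s\mathbf 1_{]t,T[}H.
\]
This field lies in $\Ad$, but it need not be admissible. It is at least as close to $\B$ as $B$ is, both in $\VV$ and in $\en\cdot$. In Steps 1 to 3 all constants are independent of $k$, $t$ and $s$.

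With the multipliers $a_i$ of $\B$, define $\Lambda=I+\frac12\sum_ia_i\nu_i^2$ and
\[
D_i(b,\bar b)=\tfrac12|b|_i^2-\tfrac12|\bar b|_i^2-\ip{j_i(\bar b)}{b-\bar b},\qquad
\DD_i=\int_t^TD_i(B,\B)\dd\tau.
\]
The function $D_i(\cdot,\bar b)$ is convex and nonnegative, and it vanishes at $\bar b$. Hence $0\le D_i(\tB,\B)\le(1-s)D_i(B,\B)$ on $]t,T[$, and so
\begin{equation}\label{NU}
\tfrac12\nu_i(\tB)^2-\tfrac12\nu_i(B)^2=-s\int_t^T\ip{j_i(\B)}H\dd\tau-\vartheta_i,\qquad s\DD_i\le\vartheta_i\le\DD_i.
\end{equation}
We expand $I(\tB)$ at $B$ by \eqref{T1}. Then we use \eqref{NU}, and \eqref{EL} for $\B$ with $G=\mathbf 1_{]t,T[}H$. The result is
\begin{equation}\label{UP}
\Lambda(\tB)-\Lambda(B)\le-s\int_t^T\ip{\delta p}H\dd\tau-s(\lambda-Cs)\en H_t^2-s\sum_ia_i\DD_i.
\end{equation}
In the next two steps we show that
\begin{equation}\label{GOAL}
|\pi\delta f(T)|\le C\eps,\qquad
\Lambda(\tB)-\Lambda(B)\ge-C\eps^2-\big(Cs^2+o(1)\big)\sum_ia_i\DD_i,
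\end{equation}
where $o(1)\to0$ as $k\to\infty$, uniformly in $t$ and $s$.

\medskip
\textit{Step 2: The case $\mu=0$.} Here $\Lambda=I$ and $I'(\B)=0$. Suppose that $\B+rG\in\UU_\sigma$ for small $r>0$. Insert this field in \eqref{GM}, divide by $r^2$ and let $r\to0$. By \eqref{T2} and \eqref{F3},
\begin{equation}\label{QPOS}
Q_\B[G]\ge\frac1{4L}\big|\pi u_\B[G](T)\big|^2.
\end{equation}
If $\B$ is an interior point, this covers every $G$. Otherwise it covers the half-space $\ell(G)<0$ from the proof of Lemma~\ref{KKT}. Both sides of \eqref{QPOS} are even and continuous in $G$, so it holds on all of $\VV$ in this case too.

Using \eqref{T2} and \eqref{F3} again, we obtain
\[
I(B')-I(\B)\ge\frac1{8L}\big|\pi(f_{B'}-f_\B)(T)\big|^2-C\en{B'-\B}^{8/3}
\]
for every $B'\in\Ad$ with $\en{B'-\B}\le1$. The choices $B'=B$ and $B'=\tB$, together with \eqref{NEAR} and $\eta^{8/3}\le\eps^2$, give \eqref{GOAL}.

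\medskip
\textit{Step 3: The case $\mu>0$.} Now $\sigma\cdot\nu(\B)=1$ and all $a_i$ are positive. We have $\liminf\nu_i(B_k)\ge\nu_i(\B)$ and $\sigma\cdot\nu(B_k)\le1$. Therefore $\nu(B_k)\to\nu(\B)$. By uniform convexity, and since $\eta_k\to0$, it follows that $B_k\to\B$ strongly in $\VV$. In particular $\DD_i=o(1)$, and both $B$ and $\tB$ lie in the neighbourhood of $\B$ where \eqref{LOW} is available.

For $B'$ near $\B$ put $d(B')=\nu(B')-\nu(\B)$. By \eqref{LOW} with $y'=y$, every small $\zeta\in\RR^m$ with $(\sigma+\zeta)\cdot\nu(B')\le1$ satisfies
\begin{equation}\label{ZE}
I(B')-I(\B)\ge\mu\big(\nu(B')-d(B')\big)\cdot\zeta-L|\zeta|^2.
\end{equation}
The vector $\zeta=-(\sigma\cdot d(B'))\,\nu(B')/|\nu(B')|^2$ is allowed, and it gives
\begin{equation}\label{AUG}
I(B')-I(\B)+\mu\,\sigma\cdot d(B')\ge-C|d(B')|^2.
\end{equation}

Next let $d=d(B)$, and let $d^\perp$ be its component orthogonal to $\nu(B)$. Since $B$ is admissible, we may take $B'=B$ and $\zeta=-\mu d^\perp/(2L)$ in \eqref{ZE}. By \eqref{NEAR} this gives $|d^\perp|\le C\eps$. Admissibility also means $\sigma\cdot d\le0$, so \eqref{AUG} gives $\mu|\sigma\cdot d|\le\eps^2+C|d|^2$. As $\sigma\cdot\nu(B)\to1$, we have $|d|\le C(|d^\perp|+|\sigma\cdot d|)$. Since $d\to0$, we conclude that
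\begin{equation}\label{DE}
|d(B)|\le C\eps.
\end{equation}

The relation $a_i\nu_i(\B)=\mu\sigma_i$ shows that
\[
\Lambda(B')-\Lambda(\B)=I(B')-I(\B)+\mu\,\sigma\cdot d(B')+\tfrac12\sum_ia_id_i(B')^2.
\]
For $B'=B$ this is at most $C\eps^2$. For $B'=\tB$ we use \eqref{AUG}. Thus
\begin{equation}\label{LL}
\Lambda(\tB)-\Lambda(B)\ge-C\eps^2-C|d(\tB)|^2.
\end{equation}

It remains to estimate $d(\tB)$. With $\gamma=|b|_i|\bar b|_i-\ip{j_i(\bar b)}b\ge0$ we have
\[
D_i(b,\bar b)=\tfrac12(|b|_i-|\bar b|_i)^2+\gamma,\qquad
\ip{j_i(\bar b)}{b-\bar b}=|\bar b|_i(|b|_i-|\bar b|_i)-\gamma.
\]
Hence $|\ip{j_i(\bar b)}{b-\bar b}|\le|\bar b|_i\sqrt{2D_i}+D_i$. We insert this in \eqref{NU} and apply the Cauchy-Schwarz inequality in time. As $\nu_i(B)$ is bounded away from zero,
\[
|\nu_i(\tB)-\nu_i(B)|\le C\big(s\sqrt{\DD_i}+\DD_i\big).
\]
With \eqref{DE} this yields $|d(\tB)|^2\le C\eps^2+C\sum_i(s^2+\DD_i)\DD_i$. So \eqref{LL} gives the second part of \eqref{GOAL}. The first part follows from \eqref{GM} and \eqref{NEAR}.

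\medskip
\textit{Step 4: Conclusion.} Fix $s$ so small that $Cs\le\frac12\min\{1,\lambda\}$ for the constants in \eqref{UP} and \eqref{GOAL}. For large $k$, the last term of \eqref{UP} absorbs the terms with $\DD_i$ in \eqref{GOAL}. Therefore
\[
\frac\lambda2\en H_t^2\le-\int_t^T\ip{\delta p}H\dd\tau+\frac Cs\eps^2\qquad\text{for all }t\in[0,T].
\]
Proposition~\ref{BACK} and the first part of \eqref{GOAL} now give $\eta=O(\eps)=o(\eta)$. This is a contradiction.
\end{proof}

\begin{theorem}\label{GROW}
Under the assumptions of Theorem~\ref{UNIQ}, the following holds for almost every $(y,\sigma)\in Y\times\Sigma$.
\begin{itemize}
\item[\textnormal{(a)}] Every locally optimal solution $\B$ of \eqref{OP} satisfies \eqref{GR} for some $c,\varrho>0$.
\item[\textnormal{(b)}] The globally optimal solution $\B$ is unique and satisfies \eqref{GR} with $\varrho=\infty$ and some $c>0$.
\item[\textnormal{(c)}] Let $\B$ and $c$ be as in \textnormal{(b)}. If $B$ is globally optimal in $\UU_\sigma$ for any other target $\tilde f_d\in L^2(\RR^6)$, then $\en{B-\B}\le Cc^{-1}\|\tilde f_d-f_d^y\|_2$.
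\end{itemize}
\end{theorem}

\begin{proof}
Choose a countable base of the topology that $\VV$ induces on $\UU$, consisting of nonempty bounded sets $\CC$. For almost every $q$, Lemma~\ref{ZA}(b) holds for all the functions $V_\CC$ at once, and the conclusion of Theorem~\ref{UNIQ} holds as well. Fix such a $q$.

\textit{Item} (a): There is a set $\CC$ in the base with $S_\sigma^{-1}\B\in\CC$ and $V_\CC(q)=I_y(\B)$. By \eqref{SUP}, $\nabla V_\CC(q)=\xi(\B)$. If $q'$ is near $q$ and $B\in\UU_{\sigma'}$ is near $\B$, then $S_{\sigma'}^{-1}B\in\CC$, and so $I_{y'}(B)\ge V_\CC(q')$. This proves \eqref{LOW}, and Proposition~\ref{QG} applies.

\textit{Item} (b): By uniqueness, every minimizing sequence $(B_k)$ converges weakly to $\B$. Then $F(B_k)\to F(\B)$, hence $\en{B_k}\to\en\B$, and hence $\en{B_k-\B}\to0$. Thus, with $\varrho$ from (a), $I_y(B)-I_y(\B)$ has a positive lower bound on $\{B\in\UU_\sigma:\en{B-\B}\ge\varrho\}$. Since also $I_y(B)\ge\frac\lambda2\en B^2-C$, the inequality \eqref{GR} extends to all of $\UU_\sigma$ with a smaller $c$.

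\textit{Item} (c): By (b), the optimality of $B$ and \eqref{F1},
\[
c\,\en H^2\le I_y(B)-I_y(\B)\le\ip{\delta f(T)}{\tilde f_d-f_d^y}\le C\en H\,\|\tilde f_d-f_d^y\|_2.\qedhere
\]
\end{proof}

\begin{remark}
The proofs modify fields only by taking linear combinations and by multiplying with functions of $t$. Hence Theorems~\ref{UNIQ} and~\ref{GROW} remain true if the physical condition $\operatorname{div}_xB=0$ is added to the definition of $\VV$.
\end{remark}

\subsection{Equal weights}

The balls of \cite{knopf} correspond to the diagonal $\sigma_1=\sigma_2$, which is itself thin. On it our arguments give the following.

\begin{theorem}\label{BALL}
Under the assumptions of Theorem~\ref{UNIQ} with $m=2$, consider the minimization of $J_y$ on $\mathbb B_\kappa$, where $0<\kappa<K$.
\begin{itemize}
\item[\textnormal{(a)}] For $(y,\kappa)\in Y\times\,]0,K[$ outside a thin set, different globally optimal fields have different $\WW$-norms. If one of them lies in the interior of $\mathbb B_\kappa$, it is the only globally optimal field in $\mathbb B_\kappa$.
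\item[\textnormal{(b)}] Let $\kappa$ be fixed. For $y\in Y$ outside a thin set, at most one globally optimal field lies in the interior of $\mathbb B_\kappa$. For almost every $y\in Y$, every locally optimal field in the interior satisfies \eqref{GR}.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Item} (a): The function $(y,\kappa)\mapsto V(y,(1/\kappa,1/\kappa))$ is locally semiconcave. Where it is differentiable, \eqref{SUP} shows that its gradient equals $(-\pi f_B(T),-\mu/\kappa)$ for every globally optimal $B$. So these fields share $\pi f_B(T)$ and $\mu$. If one of them is an interior point, or more generally if $\mu=0$, they coincide by Proposition~\ref{DET}. If $\mu>0$, then $\nu_2(B)=\kappa-\nu_1(B)$. In that case $\nu_1(B)$ determines $(a_1,a_2)$, and hence $B$.

\textit{Item} (b): Interior points have $\mu=0$. We repeat the proofs of Theorem~\ref{UNIQ} and Theorem~\ref{GROW}(a), applying Lemma~\ref{ZA} in the variable $y$ alone. For $\mu=0$, Propositions~\ref{DET} and~\ref{QG} need no variation of $\sigma$.
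\end{proof}

\subsection{The exceptional set}

For $T\le1$ and small $T/\lambda$, uniqueness holds without exception. Indeed, \eqref{F1} and \eqref{DP} give $\int_0^T|\ip{\delta p}H|\dd t\le CT\en H^2$. Here $C$ does not depend on $\lambda$, and extending the fields by zero shows that it can be chosen independently of $T\le1$. So $I_y$ is strictly convex on $\UU_\sigma$ if $CT<\lambda$. In general, however, some targets must be excluded.

\begin{proposition}\label{EX}
For every $T>0$ and every $\sigma$ there are nonnegative $\mathring f,f_d\in C_c^2(\RR^6)$ such that, for all sufficiently small $\lambda>0$, the functional $J$ has at least two global minimizers in $\UU_\sigma$.
\end{proposition}

\begin{proof}
Let $O\in\mathrm O(3)$ act by $(x,v)\mapsto(Ox,Ov)$, and on fields by $B\mapsto(\det O)\,OB(t,O^{-1}x)$. This action preserves the equations in \eqref{VP} and all our norms. An invariant field is normal at $x$ to every plane through $0$ and $x$, so it vanishes.

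Choose an invariant function $0\le h\in C_c^\infty(\RR^6)$ with $\delv h\times v\not\equiv0$. Solve \eqref{VP} with $B=0$ backwards from $f(T)=h$, and let $\mathring f=f(0)$. By time reversal and \cite[Thm.~8]{knopf}, $\mathring f$ is nonnegative, invariant and in $C_c^2$.

Some $B\in\UU_\sigma$ has $f_B(T)\ne h$. Otherwise $F$ would be constant for every target, and the continuous function $p_B$ would vanish for $B=0$. At time $T$ this means $\int f_d\,(\delv h\times v)\dd v=0$ for every $f_d$, contrary to the choice of $h$.

Now take the invariant target $f_d=\|h\|_\infty\chi-h\ge0$. By conservation of charge, $F(B)$ equals $\ip{f_B(T)}h$ up to a constant. Since $\|f_B(T)\|_2=\|h\|_2$, the field just found satisfies $F(B)<F(0)$. So for small $\lambda$ the zero field is not optimal. An optimal field is then not invariant, and its images under $\mathrm O(3)$ are optimal too.
\end{proof}

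\end{document}
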